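# Online Markov Decision Processes with Hidden States

Claude

*Autonomous unpublished manuscript*

We study a Markov decision process with known dynamics and adversarially changing rewards, in which the agent sees the state only through an arbitrary sensor. Only the constant-action chains are required to mix, in time $\tau$. We give an algorithm whose regret over $T$ steps against all finite-memory controllers is $O(\tau^{5/4}\ln\ln(16\tau)\sqrt{T\ln|A|})$, where $A$ is the action set. The bound does not depend on the number of states, the number of observations, or the controller's memory. A lower bound shows that it is optimal up to the doubly logarithmic factor. When the state is observed, the algorithm is efficient and its regret is $O(\tau\sqrt{T\ln|A|})$.

*Key words:* Markov decision process; partial observability; no-regret algorithms

## 1. Introduction.

An online Markov decision process (MDP) combines fixed stochastic dynamics with rewards that an adversary changes at every step. Even-Dar, Kakade, and Mansour [8, Theorem 5.1] showed that the regret in this model need not grow with the state space. If every stationary policy mixes in time $\tau$, an experts algorithm placed in each state has total regret $O(\tau^2\sqrt{T\ln|A|})$. The best published bound of this form that we know is $O(\tau^{3/2}\sqrt{T\ln|A|})$, due to Neu et al. [12].

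Both results require the agent to see the state. In a partially observable MDP (POMDP) good behavior needs memory, and a controller with memory may fail to mix even when the hidden state mixes quickly. One could place an experts algorithm at each belief, but the belief process does not inherit the mixing assumption. One could also treat each controller as an expert, but then the regret grows with the number of observations and the size of the memory.

The purpose of this work is to remove the need to see the state and to determine what this costs. We prove a regret bound of $O(\tau^{5/4}\ln\ln(16\tau)\sqrt{T\ln|A|})$ for every sensor (Theorem 5.1). Compared with [8] and [12], the hypotheses are weaker, the benchmark is larger, and the power of $\tau$ is smaller. We also prove that the exponent $5/4$ cannot be lowered (Theorem 6.1). With an observed state our algorithm attains the exponent $1$, so hiding the state is strictly harder.

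### 1.1. The model: Motivation.

Inventory control is one of the applications proposed in [8]. Prices change for outside reasons, while the stock follows known dynamics. In practice the stock is known only through records, which miss spoilage and theft, and a count is itself an action. The manager therefore faces changing rewards and a hidden state at once.

The weaker mixing assumption matters even for a visible state. In a metrical task system the action can be taken to name the next state. The policy that stays where it is never mixes, so the assumption of [8] fails. Each constant action erases the initial state in one step, so our assumption holds with $\tau=1$.

### 1.2. Related work.

Zimin and Neu [19] and Dick et al. [7] introduced entropy regularization of occupancy measures for online MDPs. For mixing MDPs with observed states, this approach gives regret of order $\sqrt{\tau T}$ times logarithmic factors that grow with the number of states (Cardoso et al. [5], Zhao et al. [18]). Our observed-state bound includes this rate. Schlisselberg et al. [16] obtained the tight state-free rate $\sqrt{H^3K\ln|A|}$ for $K$ fully observed episodes of length $H$, which is the episodic analogue of our observed-state bound.

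Chandrasekaran and Tewari [6] replace mixing by communication, with bounds polynomial in the number of states. Abbasi-Yadkori et al. [1] compete with a given class of mixing policies by switching rarely, and pay for the size of the class. Xiong et al. [17] and Russo et al. [15] learn POMDPs with unknown dynamics and a fixed reward. Arora [2] studies policy regret against restricted opponents in partially observable games. We know of no earlier state-free bound for a POMDP with arbitrary reward sequences.

Several of our tools have precedents. Boyen and Koller [3] proved that filters contract in relative entropy, and McDonald and Yüksel [11] proved contraction under a joint condition on the dynamics and the sensor. Lemma 2.2 follows the scheme of [3], with a potential that generalizes the fidelity submartingale of Rouchon [14]. Finite windows of observations are used by Kara and Yüksel [10], and entropy summed over the levels of a tree by Bubeck et al. [4]. The rewards in our lower bound use the potential-based shaping of Ng et al. [13].

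## 2. The model.

There are finite sets $S$ of states, $A$ of actions, and $O$ of observations, with $|A|\ge2$. Action $a$ has transition matrix $P_a$, and $s_1\sim d_1$. State $s$ emits the observation $o(s)$. A noisy sensor is covered by appending its reading to the state, which preserves Assumption 2.1 below. We say that the state is *observed* if $o(s)=s$.

The agent knows these objects and the horizon $T$. An adversary fixes functions $r_1,\dots,r_T:S\times A\to[0,1]$ in advance. At time $t$ the agent sees $o_t=o(s_t)$, chooses $a_t$, and earns $r_t(s_t,a_t)$. It is then told the function $r_t$. It is not told the amount earned, which would be a second sensor.

A *controller* $\pi$ has a finite memory and a time-independent rule that draws the action and the next memory value from the current memory value and observation. It also comes with a stationary distribution of the resulting chain on memory–state pairs. If there are several, any may be chosen. Let $\mu_\pi$ be the stationary law of $(s_t,a_t)$, let $d_\pi$ be its state marginal, and put $\eta_r(\pi)=\langle\mu_\pi,r\rangle$. The regret is

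$$\mathcal R_T=\sup_\pi\sum_{t=1}^T\eta_{r_t}(\pi)-\mathrm E\sum_{t=1}^T r_t(s_t,a_t).$$

Controllers are evaluated in steady state because a controller started with a clock could replay any action sequence. In the setting of [8], stationary policies are memoryless controllers, and their total reward from $d_1$ is within $2\tau$ of $\sum_t\eta_{r_t}(\pi)$. The regret of [8] is thus at most $(\mathcal R_T+2\tau)/T$ per step.

### 2.1. Mixing time.

Vectors on $S$ are row vectors, $\|\cdot\|$ is the $l_1$ norm, and $x\wedge y$ is the coordinatewise minimum.

**Assumption 2.1.** *There is $\tau\ge1$ such that $\|dP_a-d'P_a\|\le e^{-1/\tau}\|d-d'\|$ for every action $a$ and all distributions $d,d'$.*

In [8] this inequality is required of every stationary policy. Put

$$\gamma=e^{-1/\tau},\qquad \epsilon=1-\gamma,\qquad L=\ln(e/\epsilon),\qquad n=\big\lceil (e/\epsilon)\ln(1600(L+1))\big\rceil .$$

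Then $\tau\le1/\epsilon\le2\tau$, $n\ge7/\epsilon$, and $n=O(\tau\ln\ln(16\tau))$. We need three consequences of the assumption.

**Lemma 2.1.** *For nonnegative vectors $x,y$,*
$$\|xP_a\wedge yP_a\|\ge\gamma\|x\wedge y\|+\epsilon\min\{\|x\|,\|y\|\}.$$

Proof. Suppose $c=\|x\|-\|y\|\ge0$. Then $x-y$ is the sum of a nonnegative vector of norm $c$ and a zero-sum vector of norm $\|x-y\|-c$. Hence $\|(x-y)P_a\|\le\gamma\|x-y\|+\epsilon c$. Now use $2\|x\wedge y\|=\|x\|+\|y\|-\|x-y\|$. □

Let $Z_o$ be the diagonal matrix that keeps the states emitting $o$. For a string $h=(o_1,a_1,\dots,o_k,a_k)$, write $|h|=k$ and
$$x_h=xZ_{o_1}P_{a_1}\cdots Z_{o_k}P_{a_k}.$$
The *filter* $\hat x_h$ is computed in the same way, normalizing at the start and after each factor. A zero vector is normalized to the uniform distribution. Thus $x_h=\|x_h\|\hat x_h$.

**Lemma 2.2.** *Let $s_1\sim b$, and let the actions depend only on the observations and on independent randomness. Let $h$ consist of the first $k\ge jn$ pairs, where $j\ge1$. For every distribution $b'$,*
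$$\mathrm E\|\hat b_h-\hat b'_h\|^2\le400^{-j}.$$
*The bound remains true after both filters are conditioned on $o_{k+1}$.*

Proof. Put $\alpha=1/(L+1)\le1/2$ and $q=1/(1-\alpha)$. For distributions $x,y$ define $\rho(x,y)=\sum_sx(s)^{1-\alpha}y(s)^\alpha$ and $G=\rho^q\in[0,1]$. We follow $G$ along the two filters. The first filter is the true conditional law of the state.

Consider an observation step. Let $p_o,p'_o$ be the probabilities of $o$ under the two filters, and let $\rho_o$ be the value of $\rho$ after conditioning. Hölder's inequality gives
$$\rho=\sum_op_o^{1-\alpha}p_o'^{\,\alpha}\rho_o\le\Big(\sum_op_o\rho_o^q\Big)^{1/q}.$$
So conditioning does not decrease $\mathrm EG$.

For a transition step, Lemma 2.1 and the identity
$$u^{1-\alpha}v^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{u,cv\}\,c^{-1-\alpha}\,dc$$
give $\rho(xP_a,yP_a)\ge\epsilon+\gamma\rho(x,y)$. The function $G\mapsto(\epsilon+\gamma G^{1/q})^q$ is concave. It equals $1$ at $1$ and $\epsilon^q\ge\epsilon/e$ at $0$. Hence a transition multiplies $1-G$ by at most $1-\epsilon/e$, and after $k$ transitions $\mathrm E(1-G)\le e^{-k\epsilon/e}$.

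Finally, $u^{1-\alpha}v^\alpha\le(1-2\alpha)u+2\alpha\sqrt{uv}$. With the Cauchy–Schwarz inequality this gives
$$\|x-y\|^2\le8\Big(1-\sum_s\sqrt{x(s)y(s)}\Big)\le\frac4\alpha(1-\rho)\le4(L+1)(1-G).$$
The claim follows from the choice of $n$. □

The third lemma bounds the effect of the starting distribution when the rewards vary with time but are known. Let $W$ be any finite set of *labels*, where choosing $w\in W$ plays an action $a(w)$. Fix $f_1,\dots,f_B:S\times W\to[0,1]$, and let $f_t=0$ for $t>B$. Let $U_t(x)$ be the largest expected reward from time $t$ on, over policies that choose labels from observations, when $s_t\sim x$.

Extend $U_t$ homogeneously to nonnegative vectors. It is a maximum of finitely many linear functions, and hence subadditive. Let $M_t$ and $m_t$ be its maximum and minimum over distributions.

**Lemma 2.3.** *The function $x\mapsto U_t(x)-M_t\|x\|$ is $\Lambda$-Lipschitz on nonnegative vectors, with $\Lambda=\lceil16n/\sqrt\epsilon\rceil$. If the state is observed, one may take $\Lambda=\lceil1/\epsilon\rceil$.*

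Proof. For an observed state, $U_t$ is linear. Using the same label in two states gives $M_t-m_t\le1+\gamma(M_{t+1}-m_{t+1})$, which proves the second claim.

In general, let $\Lambda_0<\infty$ be the best constant valid for all $t$, and let $H=\max_t(M_t-m_t)$. Since rewards lie in $[0,1]$, we have $m_t\ge m_{t+k}$ and $M_t\le M_{t+k}+k$.

*Bounding $\Lambda_0$ by $H$.* For $c,x\ge0$, subadditivity gives $U_t(c+x)-U_t(c)\le M_t\|x\|$. For a lower bound, follow a deterministic policy optimal for $c$ for $n$ steps, and then act optimally. The vector $c_h+x_h$ has the same norm as $c_h+\|x_h\|\hat c_h$, and their distance is $\|x_h\|\,\|\hat x_h-\hat c_h\|$. Summing over the strings of that policy and using Lemma 2.2,

$$\begin{aligned}U_t(c+x)-U_t(c)&\ge\sum_{|h|=n}\big[U_{t+n}(c_h+x_h)-U_{t+n}(c_h)\big]\\&\ge\sum_{|h|=n}\|x_h\|\big(m_{t+n}-\Lambda_0\|\hat x_h-\hat c_h\|\big)\\&\ge\|x\|\,(M_t-n-H-\Lambda_0/20).\end{aligned}$$

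Comparing any two vectors with their minimum yields $\Lambda_0\le H+n+\Lambda_0/20$. So
$$\Lambda_0\le1.06(H+n).\tag{1}$$

*Two extreme distributions.* Assume $H>0$. Choose $t$ with $M_t-m_t=H$, and write $M=M_t$ and $m=m_t$. By maximality, $m-k\le U_{t+k}\le M$ on distributions, for all $k\ge0$.

Start from a distribution attaining $M$. For some observation and action $a$, one optimal step leads to a filter $p=p_0P_a$ with $U_{t+1}(p)\ge M-1$. Let $y=y_0P_a$, where $y_0$ attains $m$. Playing $a$ and ignoring the observation shows that $U_{t+1}(y)\le m$. By Lemma 2.1 there is a distribution $z$ with $\epsilon z\le p\wedge y$. Subadditivity gives $M-1\le\epsilon U_{t+1}(z)+(1-\epsilon)M$, so $U_{t+1}(z)\ge M-1/\epsilon$.

From time $t+1$, run a deterministic policy optimal for $z$, starting from either $z$ or $y$. For its strings $h$ of length $k$, define the nonnegative variables
$$X_k=M-U_{t+1+k}(\hat z_h),\qquad Y_k=U_{t+1+k}(\hat y_h)-m+k+1 .$$
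For every bounded stopping time $\sigma$ of the observations,
$$\mathrm E_zX_k\le1/\epsilon+k,\qquad \mathrm E_yY_\sigma\le\mathrm E_y\sigma+1,\qquad X_k+Y_k\ge H+k+1-\Lambda_0\|\hat z_h-\hat y_h\|.\tag{2}$$
The middle inequality holds because an agent started from $y$ may switch to optimal play at $\sigma$.

*The two runs separate quickly.* Let
$$\omega_k=\sum_{|h|=k}\|z_h\wedge y_h\|,\qquad\bar\omega_k=\sum_{|h|=k}\min\{\|z_h\|,\|y_h\|\}\ge\omega_k.$$
Continue each vector $z_h\wedge y_h$, $|h|=n$, for $n$ more steps. This gives a measure of mass $\omega_n$ on strings of length $2n$, dominated by the laws of both runs. By Lemma 2.2, applied twice with true prior proportional to $z_h\wedge y_h$, the integral of the distance between the two filters under this measure is at most $\omega_n/10$. Integrating (2) gives
$$\omega_n(H+2n+1-\Lambda_0/10)\le1/\epsilon+4n+1\le6n.$$
By (1), $\omega_n\le7n/H$. Lemma 2.1 gives $\omega_{k+1}\ge\gamma\omega_k+\epsilon\bar\omega_{k+1}$. In particular $\omega_k$ is nondecreasing, and
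$$\sum_{k=1}^n\bar\omega_k\le\sum_{k=1}^n\Big(\frac{\omega_k-\omega_{k-1}}\epsilon+\omega_{k-1}\Big)\le2n\omega_n\le\frac{14n^2}H .$$

*Bounding $H$.* Let $\sigma$ be the first $k\le n$ with $\|z_h\|<\|y_h\|/2$, or $n$ if there is none. Then $\Pr_y(\sigma>k)\le2\bar\omega_k$, so $\mathrm E_yY_\sigma\le2+28n^2/H$. Summing over the strings at which the process stops early gives $\Pr_z(\sigma<n)\le1/2$. Since $y\ge\epsilon z$, inequalities (1) and (2) and Lemma 2.2 give
$$\mathrm E_yY_\sigma\ge\epsilon\,\mathrm E_z[Y_n;\sigma=n]\ge\epsilon\Big(\frac{H+n+1}2-\frac1\epsilon-n-\frac{\Lambda_0}{20}\Big)\ge\epsilon(0.44H-2n).$$
Therefore $0.44H\le4n+28n^2/(\epsilon H)$. If $H>14n/\sqrt\epsilon$, the right side is below $3H/7$, a contradiction. So $H\le14n/\sqrt\epsilon$, and (1) completes the proof. □

## 3. Best expert algorithms on a tree.

We will use experts arranged in a tree, so that nearby experts correspond to similar beliefs. The algorithm of this section has small regret and moves slowly in the transportation distance of the tree.

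Take a finite rooted tree with levels $1,\dots,J$ below the root, and let $j(u)$ be the level of node $u$. The experts are the set $W$ of nodes on level $J$. Each nonroot node carries a distribution $\phi_u$ on $S\times A$ and a weight $\nu_u>0$. The weights sum to one on each level. Put $\phi_{\rm root}=0$ and $c_u=\|\phi_u-\phi_{{\rm parent}(u)}\|$.

For a distribution $\lambda$ on $W$, let $\lambda_u$ be the mass in the subtree of $u$. With $u$ ranging over nonroot nodes, define
$$\mu(\lambda)=\sum_{w\in W}\lambda_w\phi_w,\qquad\Psi(\lambda)=\sum_u2^{-j(u)}\lambda_u\ln\frac{\lambda_u}{\nu_u}\ge0,\qquad D(\lambda,\lambda')=\sum_uc_u|\lambda_u-\lambda'_u|.$$
For any Lipschitz function $F$ on nonnegative vectors, telescoping along paths from the root gives
$$\Big|\sum_{w\in W}(\lambda_w-\lambda'_w)F(\phi_w)\Big|\le{\rm Lip}(F)\,D(\lambda,\lambda').\tag{3}$$

Let $\mathcal K$ be a nonempty compact convex set of distributions on $W$, all satisfying
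$$\sum_u2^{j(u)}\lambda_uc_u^2\le3.\tag{4}$$
Time is divided into blocks of lengths $k_i\le B$. Let $g_i$ be the sum of the reward functions in block $i$, and let $i(t)$ be the block containing $t$.

**Algorithm 1.** `Tree-Leader`$(\kappa)$

> In block $i$, use $\lambda^i\in\arg\max_{\lambda\in\mathcal K}\ \kappa\sum_{l<i}\langle\mu(\lambda),g_l\rangle-\Psi(\lambda)$.

**Proposition 1.** *For every division into blocks, $D(\lambda^i,\lambda^{i+1})\le3\kappa k_i$. For every $\lambda\in\mathcal K$,*
$$\sum_{t=1}^T\langle\mu(\lambda)-\mu(\lambda^{i(t)}),r_t\rangle\le\frac{\Psi(\lambda)}\kappa+\frac32\kappa BT.$$

Proof. Write $D=D(\lambda^i,\lambda^{i+1})$, let $\bar\lambda$ be the midpoint of $\lambda^i$ and $\lambda^{i+1}$, and put
$$\Delta=\sum_u2^{-j(u)}\frac{(\lambda^i_u-\lambda^{i+1}_u)^2}{\lambda^i_u+\lambda^{i+1}_u},$$
with $0/0=0$. We use $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$, and then compare each maximizer with $\bar\lambda$:
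$$\frac\Delta2\le\Psi(\lambda^i)+\Psi(\lambda^{i+1})-2\Psi(\bar\lambda)\le\frac\kappa2\langle\mu(\lambda^{i+1})-\mu(\lambda^i),g_i\rangle.$$
By (3) with $F(\phi)=\langle\phi,g_i-k_i/2\rangle$, the last inner product is at most $k_iD/2$. By Cauchy–Schwarz and (4), $D^2\le6\Delta\le3\kappa k_iD$. This proves the first claim and bounds the inner product by $\frac32\kappa k_i^2$.

The be-the-leader induction (Kalai and Vempala [9]) gives $\sum_i\langle\mu(\lambda)-\mu(\lambda^{i+1}),g_i\rangle\le(\Psi(\lambda)-\Psi(\lambda^1))/\kappa$. Adding the inner products and using $\sum_ik_i^2\le BT$ proves the second claim. □

## 4. Online POMDP: Idealized setting.

An agent must decide which steady behavior to aim for, and it must then reach that behavior. This section treats only the first task. The agent names a *plan* $\lambda$ and is credited with $\langle\mu(\lambda),r_t\rangle$.

Let $d_0$ be uniform on $S$. A *window* is a string $u$ of observation–action pairs with $(d_0)_u\ne0$. Let $a(u)$ be its last action. Let $\beta_u$ be the filter from $d_0$ just after the last observation of $u$, which does not depend on $a(u)$. Put $\phi_u(s,a)=\beta_u(s)\mathbf 1\{a=a(u)\}$.

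Set $J=\lceil\log_{20}(2T^2)\rceil$. Level $j$ of the tree consists of the windows with $jn+1$ pairs, and the parent of a window is its suffix on the previous level. Define
$$\bar P=\frac1{|A|}\sum_aP_a,\qquad\bar d=\sum_{k\ge0}2^{-k-1}d_0\bar P^k.$$
Let $\nu_u$ be the probability of the window $u$ when the first state has law $\bar d$ and the actions are uniform.

For $w\in W$, let ${\rm head}(w)$ be $w$ without its last pair, and let ${\rm tail}(w)$ be $w$ without its first pair. Put
$${\rm in}_\lambda(x)=\sum_{{\rm head}(w)=x}\lambda_w\beta_w,\qquad{\rm out}_\lambda(x)=\sum_{{\rm tail}(w)=x}\lambda_w\beta_wP_{a(w)}.$$
A *plan* is a distribution on $W$ that satisfies (4) and
$$\sum_x\|{\rm in}_\lambda(x)-{\rm out}_\lambda(x)\|\le T^{-2}.\tag{5}$$
The plans form a polytope $\mathcal K$. Let $C=3n\ln|A|$.

If the state is observed, we instead take $J=1$, use windows of a single pair, and let $C=\min\{4\ln|A|/\epsilon,\ \ln(|S||A|)\}$.

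**Theorem 4.1.** *For every reward sequence and every controller $\pi$, the plans of* `Tree-Leader` *satisfy*
$$\sum_{t=1}^T\langle\mu(\lambda^{i(t)}),r_t\rangle\ge\sum_{t=1}^T\eta_{r_t}(\pi)-\frac C\kappa-\frac32\kappa BT-1.$$

The proof uses two lemmas. The first explains why the number of states disappears.

**Lemma 4.1.** *Every controller satisfies* ${\rm KL}(d_\pi\Vert\bar d)\le\min\{6\ln|A|/\epsilon,\ \ln(2|S|)\}$.

Proof. The second bound follows from $\bar d\ge d_0/2$. For the first, run $\pi$ in steady state. Beside it, run a second state from $d_0$ with the same actions, coupling the two transitions maximally. After $k$ steps the states differ with probability at most $\gamma^k$. By induction, the law of the second state is coordinatewise at most $d_0(\sum_aP_a)^k\le2(2|A|)^k\bar d$. Thus every $E\subseteq S$ satisfies
$$d_\pi(E)\le\gamma^k+2(2|A|)^k\,\bar d(E).$$
For $E_k=\{s:d_\pi(s)>4(2|A|)^k\bar d(s)\}$, this gives $d_\pi(E_k)\le2\gamma^k$. Hence
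$${\rm KL}(d_\pi\Vert\bar d)\le\ln4+\ln(2|A|)\sum_{k\ge0}d_\pi(E_k)\le6\ln|A|/\epsilon.\qquad\square$$

**Lemma 4.2.** *Let $\lambda$ be the steady-state law of a level-$J$ window under $\pi$. Then $\lambda$ is a plan, $\|\mu(\lambda)-\mu_\pi\|\le T^{-2}$, and $\Psi(\lambda)\le C$.*

Proof. For an observed state, $\lambda=\mu_\pi$, the left side of (4) is $2$, and the left side of (5) is $0$. Also $2\Psi(\lambda)\le{\rm KL}(d_\pi\Vert\bar d)+\ln|A|\le2C$.

In general, let $w$ be the random window and $u_j$ its suffix on level $j$. Let $b$ be the conditional law of the last state, given the controller's initial memory, observations, and random choices. Apply Lemma 2.2 conditionally on the part of this information that precedes $u_j$. It gives $\mathrm E\|\beta_{u_j}-b\|^2\le400^{-j}$. Hence $\mathrm Ec_{u_j}^2\le4\cdot400^{1-j}$ for $j\ge2$. Since $c_{u_1}=1$, inequality (4) follows.

The true joint law of $w$ and the last state is within $20^{-J}\le T^{-2}/2$ of the law $\lambda_w\beta_w(s)$. This proves the bound on $\mu(\lambda)$. If "in" and "out" are computed from the true joint law, they coincide by stationarity. This proves (5).

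Finally, compare the state–action path underlying $u_j$ with the path that defines $\nu$. In the chain rule for relative entropy, the first state contributes at most $6\ln|A|/\epsilon$, each action at most $\ln|A|$, and each transition zero. Passing to observations cannot increase relative entropy. Therefore
$$\Psi(\lambda)\le\sum_{j\ge1}2^{-j}(6/\epsilon+jn+1)\ln|A|\le3n\ln|A|.\qquad\square$$

Proof of Theorem 4.1. Apply Proposition 1 to the plan of Lemma 4.2. □

## 5. Online POMDP: The general setting.

To earn the reward of a plan, the agent needs both the right state distribution and the right knowledge of the state. We express the two needs as one goal. At each step the agent announces a label $w\in W$ and plays $a(w)$. The label need not be the window that actually occurred. In block $i$, the agent tries to make the joint law of label and state close to
$$p^i(w,s)=\lambda^i_w\beta_w(s).$$

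A *block policy* is a randomized rule that chooses labels from the last label of the previous block and the history of the current block. Let $q_k$ denote the resulting joint law of label and state at step $k$ of the block. Take $\Lambda$ from Lemma 2.3, and set $B=4\Lambda$ and $\kappa=\sqrt{C/(3BT)}$.

**Algorithm 2.** `Plan-and-Steer`

> For blocks $i=1,2,\dots$, until time $T$:
> 1. Obtain the plan $\lambda^i$ from `Tree-Leader`$(\kappa)$.
> 2. Find a block policy minimizing $\sum_{k=1}^B\|q_k-p^i\|$.
> 3. Let $k_i\in\{1,\dots,B\}$ minimize $\|q_k-p^i\|$, and call the minimum $\delta_i$.
> 4. Run the policy for $k_i$ steps, and pass the reward functions to `Tree-Leader`.

The plans, policies, and block lengths depend on past reward functions but not on the observations. The agent can therefore compute each law $q_k$. The last block is cut off at time $T$. Our main theorem is the following.

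**Theorem 5.1.** *Under Assumption 2.1, for every sensor and every reward sequence,* `Plan-and-Steer` *satisfies*
$$\mathcal R_T\le6\sqrt{BCT}=O\Big(\tau^{5/4}\ln\ln(16\tau)\sqrt{T\ln|A|}\Big).$$
*If the state is observed, then*
$$\mathcal R_T\le6\sqrt{BCT}=O\Big(\min\Big\{\tau\sqrt{T\ln|A|},\ \sqrt{\tau T\ln(|S||A|)}\Big\}\Big).$$
*The implied constants are absolute.*

For an observed state, step 1 is a convex program over $|S||A|$ probabilities. Step 2 is a linear program in the $B|S|^2|A|$ numbers $q_k(w,s)$, subject to flow conservation. For a hidden state, step 2 is a linear program over the histories of a block. Both programs then have size polynomial in $|S|$ and $T$ for fixed $\tau$, $|A|$, and $|O|$, but the size is exponential in a power of $\tau$.

### 5.1. The analysis.

Theorem 4.1 compares the controllers with the plans. The next theorem compares the plans with the reward actually earned.

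**Theorem 5.2.** *If $B\le T$, then*
$$\sum_{t=1}^T\langle\mu(\lambda^{i(t)}),r_t\rangle-\mathrm E\sum_{t=1}^Tr_t(s_t,a_t)\le2\Lambda\Big(3+\sum_iD(\lambda^i,\lambda^{i+1})\Big).$$

We first treat a single block. Put $e_1=2+BT^{-2}$, and for $i\ge2$ put
$$e_i=\delta_{i-1}+D(\lambda^{i-1},\lambda^i)+BT^{-2}.$$

**Lemma 5.1.** *The minimum in step 2 of block $i$ is at most $2\Lambda e_i$.*

Proof. The attainable sequences $(q_1,\dots,q_B)$ form a polytope. For distributions, $\|q-p\|=2\max_{0\le f\le1}\langle p-q,f\rangle$. By the minimax theorem, it is enough to fix $[0,1]$-valued functions $f_1,\dots,f_B$ and find a block policy with
$$\sum_k\langle q_k,f_k\rangle\ge\sum_k\langle p^i,f_k\rangle-\Lambda e_i.\tag{6}$$

Let $U=U_1$ be the value function of Lemma 2.3 for these rewards. For $i\ge2$, let $q$ be the law of label and state at the last step of block $i-1$. The best value of the left side of (6) is $\sum_wU(q(w,\cdot)P_{a(w)})$. Each sum below has total mass one, so the term $M_1\|x\|$ in Lemma 2.3 cancels. We have

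$$\begin{aligned}\sum_wU(q(w,\cdot)P_{a(w)})&\ge\sum_w\lambda^{i-1}_wU(\beta_wP_{a(w)})-\Lambda\delta_{i-1}\\&\ge\sum_w\lambda^i_wU(\beta_wP_{a(w)})-\Lambda(e_i-BT^{-2}).\end{aligned}$$

The second step is (3), applied to the function of Lemma 2.3 composed with $\phi\mapsto\sum_a\phi(\cdot,a)P_a$. For $i=1$ the best value is $U(d_1)$. It obeys the same final bound, because two distributions are at distance at most $2$. Next, subadditivity and (5) give
$$\sum_w\lambda^i_wU(\beta_wP_{a(w)})\ge\sum_xU({\rm out}_{\lambda^i}(x))\ge\sum_xU({\rm in}_{\lambda^i}(x))-\Lambda T^{-2}.$$

The last sum is the optimal value for an agent who is given a string $x$, where $x$ and the state have joint law ${\rm in}_{\lambda^i}$. Such an agent may act as follows. On seeing $o$, it announces $w=(x,o,a)$ with probability proportional to $\lambda^i_w$, and replaces $x$ by ${\rm tail}(w)$. If all these weights vanish, it announces an arbitrary label.

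In the first step, label and state have law exactly $p^i$. After that step, string and state have law ${\rm out}_{\lambda^i}$. Stochastic maps do not increase $l_1$ distance, so by (5) the law at step $k$ is within $(k-1)T^{-2}$ of $p^i$. Hence
$$\sum_xU({\rm in}_{\lambda^i}(x))\ge\sum_k\langle p^i,f_k\rangle-\frac{B(B-1)}{4T^2}.$$
Since $B=4\Lambda$, these inequalities add up to (6). □

Proof of Theorem 5.2. The minimum of $B$ numbers is at most their mean, so Lemma 5.1 gives $\delta_i\le2\Lambda e_i/B=e_i/2$. There are at most $T$ blocks, and $B\le T$. Therefore
$$\sum_ie_i\le3+\frac12\sum_ie_i+\sum_iD(\lambda^i,\lambda^{i+1}).$$
At step $k$ of block $i$, the expected reward falls short of the plan's reward by at most $\|q_k-p^i\|/2$. The total shortfall is thus at most $\Lambda\sum_ie_i$, which proves the theorem. □

Proof of Theorem 5.1. Note that $C\ge\ln2$ and $B\ge4$. If $B>T$, then $\mathcal R_T\le T\le6\sqrt{BCT}$. Otherwise, Proposition 1 gives $\sum_iD(\lambda^i,\lambda^{i+1})\le3\kappa T$. Theorems 4.1 and 5.2 then yield
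$$\mathcal R_T\le\frac C\kappa+3\kappa BT+\frac32B+1\le2\sqrt{3BCT}+\frac74\sqrt{BT}\le6\sqrt{BCT}.$$
In general, $BC=O(n^2\sqrt\tau\ln|A|)$. For an observed state, $B=O(\tau)$ and $C=O(\min\{\tau\ln|A|,\ln(|S||A|)\})$. □

## 6. A lower bound.

The exponent $5/4$ is necessary even under the stronger mixing assumption of [8].

**Theorem 6.1.** *There are absolute constants $c,\tau_0>0$ with the following property. For every $\tau\ge\tau_0$ and $|A|\ge2$, there is a POMDP in which the transition matrix of every stationary state-feedback policy contracts by $e^{-1/\tau}$, and in which, for every $T\ge\tau^2$, every algorithm has*
$$\mathcal R_T\ge c\min\big\{T,\ \tau^{5/4}\sqrt{T\ln|A|}\big\}$$
*on some reward sequence.*

The agent will have to choose among $|A|^{\Theta(\tau)}$ words. Changing the word risks the loss of knowledge that takes about $\tau^{3/2}$ steps to regain. Apart from the model and $\epsilon$, the notation of this section is local. Asymptotic statements refer to $\epsilon\to0$ and are uniform in $|A|$ and $T$.

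### 6.1. The construction.

Put
$$\rho=\epsilon^{1/2},\quad\theta=\epsilon^{3/2},\quad m=\lfloor1/(10\epsilon)\rfloor,\quad N=\lceil\epsilon^{-3/4}\rceil,\quad k=\lceil\log_2N\rceil,$$
and write $[j]=\min\{\max\{j,100\},N\}$. The state contains a *register*, which is blank or holds a word in $A^m$. It also records the progress through one of four phases.

- **Tunnel.** The state records an age, capped at $N$. Leaving the tunnel starts a quiz.
- **Quiz.** This lasts $k$ steps, whose actions encode an answer in $\{1,\dots,N\}$. A spelling follows. Its mode is *lit* if the answer is $[j]$, where $j$ is the age at which the tunnel was left. Otherwise its mode is *unlit*.
- **Spelling.** This lasts $m$ steps. At the end, the word formed by the actions is written to the register, and a rest in the same mode follows. There is one exception: if the mode is lit and the register held a different word, an unlit spelling follows instead.
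- **Rest.** This lasts until it is interrupted.

*Alarms* override these transitions. At every step, with probability $\epsilon$, an alarm blanks the register and moves the process to the tunnel at age $1$. If the register is not blank, then with further probability $4\epsilon$ an alarm makes the same move but keeps the register.

In the tunnel, the age advances with probability $1-5\epsilon-\rho$. The exit probability is therefore $\rho+4\epsilon$ if the register is blank and $\rho$ otherwise. Every transition row puts mass at least $\epsilon$ on one common state, which gives the required contraction.

The observation is "dark" in the tunnel, in an unlit rest, and in an unlit spelling after its first step. Elsewhere it shows only the phase, the step within a quiz or spelling, and the mode of a spelling or rest. The process starts at the first step of an unlit spelling, with a nonblank register.

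A maximal stretch of dark observations is *blind* if it follows the first step of an unlit spelling, and *timed* otherwise. A timed stretch begins with an alarm and lies wholly in the tunnel. The *standard answer* is $100$ after a blind stretch, and $[\ell]$ after a timed stretch of length $\ell$. For $v\in A^m$, the controller $\pi_v$ gives standard answers, and spells $v$ whenever it sees a spelling begin. It needs only finite memory.

### 6.2. The analysis.

The first lemma limits what any agent can know.

**Lemma 6.1.** *The following hold for every algorithm.*

*(a) At the last step of a quiz, given the agent's information, the standard answer is at least twice as likely to be correct as any other answer.*

*(b) At the last step of a spelling, given the agent's information and the trajectory so far apart from the register, the register is nonblank with probability at least $1/2$.*

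Proof. (a) From every tunnel state, the probability of exiting at once and reaching the last quiz step is $\rho(1+o(1))$. It therefore suffices to prove a ratio of at least $5$ at the end of the dark stretch.

After a timed stretch of length $\ell$, the standard answer is correct unless an alarm occurred in its last $i=\min\{\ell,N\}-1$ transitions. From any tunnel state, the probability of staying in the tunnel for $i$ transitions is at most $(1-\rho)^i$. The probability of doing so with no alarm is $(1-5\epsilon-\rho)^i$. So the standard answer is correct with probability $1-O(\epsilon N)=1-o(1)$.

During a blind stretch, let $p(j)$ be the conditional probability of being in the tunnel at uncapped age $j$. Initially $p=0$. Each dark observation replaces $p$ by $p'$, where
$$\epsilon/Z\le p'(1)\le5\epsilon/Z,\qquad p'(j+1)=(1-5\epsilon-\rho)\,p(j)/Z,\qquad1-2\rho\sum_jp(j)\le Z\le1.$$
By induction, $p(j)\le10\epsilon(1-\rho/2)^{j-1}$, since this bound implies $Z\ge1-\rho/2$. So every answer other than $100$ has weight at most $10\epsilon$. This includes the answer $N$, whose weight is $o(\epsilon)$. If the stretch has length at most $100$, the answer $100$ is certain. Otherwise $p(j)\ge\epsilon/2$ for all $j\le100$, and that answer has weight at least $50\epsilon$.

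(b) Let $x$ be the conditional odds of a blank register. At the start and after each writing, $x=0$ until the next alarm. An alarm changes $x$ to $(1+x)/4$. Advancing in the tunnel leaves $x$ unchanged. So between an alarm and the next alarm or writing, $x$ is multiplied by at most
$$\Big(1+\frac{4\epsilon}\rho\Big)\Big(\frac{1-\epsilon}{1-5\epsilon}\Big)^{k+m}=e^{0.4}+o(1)<2.$$
By induction, $x\le1/2$ after each alarm and $x\le1$ at all times. □

The *skeleton* $Y_t$ is the state with all words and partial answers deleted, keeping whether the register is blank. It also records the type of the current dark stretch and, if that stretch is timed, its length capped at $N$. During a quiz it records these data for the stretch that just ended.

Under $\pi_v$, once the register is blank or holds $v$, the skeleton is a Markov chain whose matrix $Q$ does not depend on $v$. There is one unlit rest skeleton $y_0$ and one lit rest skeleton $y_1$. Let $I$ be the indicator of $y_1$, and let $\xi$ be its stationary probability.

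**Lemma 6.2.** *There are a number $H=\Theta(1/\theta)$ and functions $u,h$ on skeletons such that:*

*(a) $u=I-\xi+Qu$, $|u|=O(H)$, and $u(y_1)=H$. At the first step of a spelling, $u=H+o(H)$ if the mode is lit, and $u=o(H)$ if it is unlit.*

*(b) $0\le h\le1/\theta$ and $h(y_0)=0$. The function $g=h-(1-\theta)Qh$ vanishes outside $\{y_0,y_1\}$, satisfies $|g|=O(1)$, and has stationary mean $\bar g=\Omega(1)$.*

Proof. A visit to the tunnel lasts at most $1/\rho$ steps on average. The quiz and spelling that follow are uninterrupted with probability at least $(1-5\epsilon)^{k+m}\ge1/2$. Hence, from any skeleton, a rest is reached after $O(1)$ tunnel visits and $O(1/\epsilon)$ steps in expectation.

Start in a rest or at the first step of a spelling. We claim that the next rest has the other mode with probability $O(\rho)$. A change from lit to unlit needs an alarm inside the tunnel, which has probability $O(\epsilon/\rho)=O(\rho)$ per visit. A change from unlit to lit needs an exit at age at most $100$ or an alarm during a quiz. This has probability $O(\rho+k\epsilon)=O(\rho)$ per visit.

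From a rest, the probability of a change is also $\Omega(\rho)$. From $y_0$, it suffices to leave the tunnel at age $1$. From $y_1$, it suffices to have an alarm at an age between $100$ and $1/\rho$, and to exit within $1/\rho$ further steps. In both cases the quiz and spelling then finish with probability at least $1/2$.

A rest lasts $1/(5\epsilon)$ steps on average. So the passage from $y_i$ to $y_{1-i}$ takes $\Theta(1/\theta)$ expected steps, of which $\Theta(1/\theta)$ are spent at $y_i$. In particular, the stationary distribution is unique and $\xi=\Theta(1)$. Also, the chain started at $y_i$ hits $y_{1-i}$ before its next visit to $y_i$ with probability $\Theta(\theta)$.

Index the chain from time $0$, let $\mathcal T\ge0$ be the hitting time of $y_0$, and define
$$u(y)=\mathrm E_y\sum_{t<\mathcal T}(I(Y_t)-\xi),\qquad h(y)=\mathrm E_y\sum_{t<\mathcal T}(1-\theta)^tI(Y_t).$$
The equation for $u$ follows by conditioning on the first step, with Kac's formula at $y_0$. Summing it from $y_0$ until $y_1$ is hit shows that $H:=u(y_1)$ is $\xi$ times the mean passage time. So $H=\Theta(1/\theta)$. Summing it until the first rest gives
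$$u(y)=H\Pr\nolimits_y(\text{the first rest is lit})+O(1/\epsilon),$$
which proves (a).

For (b), the bounds on $h$ are immediate, and $g=I$ outside $y_0$. Also $|g(y_0)|\le(Qh)(y_0)\le O(\theta)/\theta=O(1)$. Let $R$ be the return time to $y_1$, so that $\mathrm E_{y_1}R=1/\xi$. Then
$$1/h(y_1)=1-\mathrm E_{y_1}\big[(1-\theta)^R;R<\mathcal T\big]\le\theta/\xi+O(\theta).$$
Finally, $\bar g$ is $\theta$ times the stationary mean of $h$. Hence $\bar g\ge\theta\xi h(y_1)=\Omega(1)$. □

Proof of Theorem 6.1. We draw the rewards at random. Let $b=\lfloor m\log_2|A|\rfloor$, and fix a map $\chi$ from $A^m$ onto $\{\pm1\}^b$. Divide time into runs by ending a run after each step independently with probability $\theta$. During run $i$, let $\sigma_t(v)=\zeta_i\,\chi_{i\bmod b}(v)$, where the $\zeta_i$ are independent uniform signs. Then $\mathrm E[\sigma_{t+1}(v)\mid\text{past}]=(1-\theta)\sigma_t(v)$.

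Outside a rest the reward is $1/2$. In a rest with skeleton $y$ and register $v$, it is
$$r_t=\tfrac12+\tfrac14I(y)+\delta\,\sigma_t(v)\,g(y).$$
The absolute constant $\delta>0$ is chosen so small that $r_t\in[0,1]$ and $\delta/\theta\le H/100$. We let the agent see the sign process up to time $t$ before it acts. Lemma 6.1 still applies, because this process is independent of the transition noise.

*The agent's reward.* Let $v_t$ be the word last written to the register, counting the initial word as written. Put $r^*=\frac12+\frac14\xi$ and
$$\Phi_t=\tfrac14u(Y_t)+\delta\,\sigma_t(v_t)\,h(Y_t).$$
If the skeleton moves according to $Q$ and $v_t$ is unchanged, Lemma 6.2 shows that $r_t+\Phi_{t+1}-\Phi_t$ has conditional mean $r^*$. An agent can depart from this in only two ways.

First, it may complete a nonstandard answer. In every hidden state, a correct answer gives a larger mean of $\Phi_{t+1}$ than a wrong one, by an amount in $[H/5,H/3]$. By Lemma 6.1(a), the departure has nonpositive expected gain.

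Second, it may complete a word other than $v_t$. In unlit mode this leads to $y_0$, where $h=0$, so there is no gain. In lit mode the agent loses at least $H/5$ if the register is nonblank, and gains at most $2\delta/\theta\le H/50$ if it is blank. The conditioning in Lemma 6.1(b) determines $v_t$, so the expected gain is again nonpositive.

Summing over $t$ and using $|\Phi_t|=O(1/\theta)$, every algorithm earns at most $Tr^*+O(1/\theta)$ in expectation.

*The best controller.* We have $\eta_{r_t}(\pi_v)=r^*+\delta\bar g\,\sigma_t(v)$. Suppose there are $K$ runs up to time $T$, with lengths $\ell_i$. Because $\chi$ is onto,
$$\max_v\sum_{t=1}^T\sigma_t(v)=\sum_{j=0}^{b-1}\Big|\sum_{i\equiv j\ ({\rm mod}\ b)}\zeta_i\ell_i\Big|.$$
Each inner sum has at most $1+(K-1)/b$ terms, and $\mathrm E(K-1)\le\theta T$. Apply Khintchine's inequality $\mathrm E|\sum_i\zeta_i\ell_i|\ge(\sum_i\ell_i^2/3)^{1/2}$, then Cauchy–Schwarz, then Jensen's inequality. The expectation of the maximum is at least $T/\sqrt{3(1+\theta T/b)}$.

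Since $b/\theta=\Theta(\tau^{5/2}\ln|A|)$, the expected regret is at least
$$\Omega\Big(\min\big\{T,\ \tau^{5/4}\sqrt{T\ln|A|}\big\}\Big)-O(\tau^{3/2}).$$
For $T\ge\tau^2$ and large $\tau$, the first term dominates. Some fixed reward sequence attains at least this expectation. □

## 7. Conclusions and open problems.

Regret that is independent of the state space requires neither an observed state nor the mixing of all policies. If the constant-action chains mix in time $\tau$, then for large $\tau$ and $T\ge\tau^2$ the worst-case regret against finite-memory controllers is $\min\{T,\tau^{5/4}\sqrt{T\ln|A|}\}$, up to a factor $O(\ln\ln\tau)$.

We do not know whether this last factor can be removed. The lower bound also uses the fact that the agent does not see the amount it earns, and the optimal exponent with that extra feedback is open. Finally, our algorithm is efficient when the state is observed but not in general, and it would be useful to identify the sensors that allow a polynomial running time.
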